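# Determinantal Sparsity in Multiple Indefinite Kernel Learning with the Elitist-Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

When a multiple kernel classifier is regularized by the Elitist-Lasso norm, each training point chooses its own kernels, and many points are observed to choose only one. We ask how many points fail to decide, and where they lie. We work with smooth kernels, which need be neither positive definite nor symmetric, at the regularization level for which the problem has a population limit. The number of undecided points stays bounded in probability as the sample grows. These points converge in law to an explicit determinantal process, carried by the interfaces between the regions won by the different kernels. As a consequence, the convex program solves the combinatorial problem of assigning one kernel to each point exactly, with a positive limiting probability that we compute. The result requires a transversality condition, which we prove to be generic for a family of kernels that includes the Gaussians.

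## 1. Introduction

In the Multiple Indefinite Kernel Learning (MIKL) setting of Kowalski, Szafranski and Ralaivola (2009), a classifier has one coefficient for each training point and each kernel, and a mixed norm shapes the support of this array. One of their norms, $\|\cdot\|_{12;1}$, makes the kernels compete separately at every training point. It is an instance of the Elitist-Lasso (Kowalski & Torrésani, 2009). Their experiment shows that the competition often has a single winner.

We study the exceptions, which we call *mixed points*. They are what separates the convex program from a true assignment of kernels to points. Counting dimensions bounds their number only by the rank of the kernel matrix, which for Gaussian kernels is the sample size $n$.

We show that the number of mixed points converges in law without any normalization, and we identify the joint limit of their positions and of the way they share their weight. We also give the limiting probability that the convex relaxation is exact, and a simple condition on the kernels under which these results apply to generic label distributions.

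Section 2 sets up the problem and describes the limit. Section 3 proves the convergence (Theorem 1). Section 4 computes an example, and Section 5 relates the result to earlier work.

## 2. MIKL and the Elitist-Lasso

### 2.1. Notational Conventions

We write $|u|_+=\max(u,0)$, and $\mathcal H$ for the $(d-1)$-dimensional Hausdorff measure. Constants $C$ depend neither on $n$ nor on the sample. The $C^1$ and $C^2$ norms are taken on a fixed ball whose interior contains the input space. A *configuration* is a locally finite multiset, and configurations carry the vague topology.

Let $\tau\ge2$. The elements of $E=\{\pm e_1,\dots,\pm e_\tau\}\subset\mathbb R^\tau$ are called *signed kernels*, and we fix an order on them. The *score* of $e\in E$ at $p\in\mathbb R^\tau$ is $\langle e,p\rangle$. Take the two signed kernels of highest score, breaking ties by the order. Name them $e^+(p)$ and $e^-(p)$ according to the fixed order, not according to their scores, and put
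$$h(p)=\langle e^+(p)-e^-(p),p\rangle .$$
Thus $|h|$ is the gap between the two best scores, and it is 2-Lipschitz for $\|\cdot\|_\infty$. Near any $p$ whose second and third best scores differ, $e^\pm$ are constant and $h$ is linear.

### 2.2. Setting

The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $D$ on $\mathcal X\times\{-1,+1\}$, with $\mathcal X\subset\mathbb R^d$ compact. The input density $\rho$ is positive and Lipschitz on $\mathcal X$, and $\eta(x)=\mathbb E[Y\mid X=x]$ is Lipschitz. Inputs are almost surely distinct, and we consider only such samples. The kernels $\mathbf k=(k_1,\dots,k_\tau)$ are arbitrary $C^2$ functions on $\mathbb R^d\times\mathbb R^d$.

The MIKL problem for the norm $\|\cdot\|_{12;1}$ is
$$\min_{\boldsymbol\alpha}\ \sum_{j=1}^n|1-y_jf(x_j)|_+^2+\frac\lambda2\sum_{i=1}^n\|\boldsymbol\alpha_{i\bullet}\|_1^2,\qquad f=\sum_{i,t}\alpha_{it}k_t(x_i,\cdot). \tag{1}$$
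We take $\lambda=2\gamma n^2$ with $\gamma>0$ fixed, so that both terms are of order $n$ when the coefficients are of order $1/n$. If (1) has several solutions, one is chosen by any measurable rule that ignores the order of the sample. The point $x_i$ is *mixed* if $\boldsymbol\alpha_{i\bullet}$ has at least two nonzero entries.

Let $J(p)=\|p\|_\infty^2/(2\gamma)$, so that
$$\partial J(p)=\gamma^{-1}\|p\|_\infty\operatorname{conv}\{e\in E:\langle e,p\rangle=\|p\|_\infty\}.$$
For a probability measure $P$ on $\mathcal X\times\{-1,+1\}$, consider the system
$$\begin{aligned}
f&=\int\langle a(x),\mathbf k(x,\cdot)\rangle\,dP, & v(x,y)&=y\,|1-yf(x)|_+,\\
g&=\int v(x,y)\,\mathbf k(\cdot,x)\,dP, & a(x)&\in\partial J(g(x)).
\end{aligned} \tag{2}$$
When $P$ is the empirical measure and $a(x_i)=a_i=n\boldsymbol\alpha_{i\bullet}$, these are the optimality conditions of (1). The two pointwise relations in (2) are monotone. Writing $\Delta$ for the difference between two instances with the same label,
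$$\langle\Delta a,\Delta g\rangle\ge0,\qquad \Delta v\,\Delta f\le-(\Delta v)^2. \tag{3}$$

**Proposition 1.** *All solutions of (2) satisfy $\|a\|_\infty,\|v\|_\infty,\|f\|_{C^2},\|g\|_{C^2}\le C$. For $P=D$ a solution exists, and its component $g^*$ is unique. If $P_n\to D$ weakly, any corresponding solutions satisfy $g_n\to g^*$ in $C^1$. If moreover $h(g^*(X))\neq0$ almost surely, then $f^*$ is unique and $f_n\to f^*$ uniformly.*

*Proof.* We have $vf=v(y-v)$ and $\int vf\,dP=\int\langle a,g\rangle\,dP\ge0$. Hence $\int v^2dP\le1$, and the bounds follow in the order $g,a,f,v$.

Let $P_n\to D$. Along a subsequence, $(f_n,g_n)$ converges in $C^1$ to some $(f,g)$, and the law of $(x,a_n(x))$ converges to a law carried by $\{(x,a):a\in\partial J(g(x))\}$. The conditional mean of $a$ given $x$ then gives a solution for $D$. Taking empirical measures for $P_n$ proves existence.

For two solutions, (3) gives
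$$\int(\Delta v)^2\le-\int\Delta v\,\Delta f=-\int\langle\Delta a,\Delta g\rangle\le0,$$
so $g^*$ is unique. Finally, $g^*$ determines $a$ wherever $h(g^*)\neq0$. □

### 2.3. Limiting Sparsity Structure

Put $h^*=h\circ g^*$, and call $\Gamma=\{x\in\mathcal X:h^*(x)=0\}$ the *interface*. Off $\Gamma$ there is a single best signed kernel $e(x)$.

Let $O$ be the set of interior points of $\mathcal X$ at which the second and third best scores of $g^*$ differ, and let $\Gamma_0=\Gamma\cap O$. On $O$, the vectors $e^\pm(x)=e^\pm(g^*(x))$ are locally constant. On $\Gamma_0$, the weight $c(x)=\|g^*(x)\|_\infty/\gamma$ is positive, so $e^+(x)$ and $e^-(x)$ refer to two different kernels.

We make the following assumption, whose genericity is the subject of Proposition 9.

**Assumption A.**

1. If $e\ne e'$ both have the best score at $x\in\mathcal X$, then $\nabla\langle e-e',g^*\rangle(x)\neq0$.
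2. $\mathcal H(\Gamma\setminus\Gamma_0)=0$.
3. $\mathbb P(Yf^*(X)=1)=0$.

Junctions of three regions are allowed. By the first item and compactness, $\mathcal H(\Gamma)<\infty$ and $|\nabla h^*|$ is bounded below on $\Gamma_0$. In particular $\Gamma$ is Lebesgue null, so $f^*$ is well defined.

Let $\mu(dx)=\mathbb P(X\in dx,\ Yf^*(X)<1)$. In $L^2(\mu)$, define
$$\kappa_x=\langle e(x),\mathbf k(x,\cdot)\rangle,\qquad B=\frac1\gamma\int\kappa_x\otimes\kappa_x\,\rho(x)\,dx,$$
and, for $x,x'\in O$,
$$\psi_x=\langle e^+(x)-e^-(x),\mathbf k(x,\cdot)\rangle,\qquad\varphi(x)=(I+B)^{-1/2}\psi_x,\qquad Q(x,x')=\langle\varphi(x),\varphi(x')\rangle .$$
The kernel $Q$ is bounded, continuous and positive semidefinite, whatever the $k_t$ are. On $\Gamma_0$ we use the finite measures
$$\nu_0=\frac{\rho}{|\nabla h^*|}\,\mathcal H,\qquad \nu=c\,\nu_0 .$$
Let $\ell_1,\ell_2,\dots$ be the eigenvalues of $Q$ on $L^2(\nu)$. They are summable.

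**Definition 1** (Macchi, 1975)**.** The determinantal process associated with $(Q,\nu)$ is the random finite set $T$ such that, for all measurable $\Phi\ge0$,
$$\mathbb E\,\Phi(T)=\frac1Z\sum_{k\ge0}\frac1{k!}\int\Phi(\{x_1,\dots,x_k\})\det[Q(x_i,x_j)]_{i,j\le k}\,d\nu^{\otimes k}.$$

It is classical that $Z=\prod_j(1+\ell_j)$ and that $|T|$ is distributed as a sum of independent Bernoulli variables of means $\ell_j/(1+\ell_j)$ (see Hough et al., 2006). We are going to prove that the mixed points converge to $T$.

## 3. Convergence of the Mixed Points

We magnify the gaps by a factor $n$. For a sample $S$, set
$$u_i=n\,h(g(x_i)),\qquad w_i=\langle e^+(g(x_i)),a_i\rangle,\qquad s_i=u_i+w_i,\qquad \Xi(S)=\{(x_i,s_i)\}_{i\le n}.$$
We call $s_i$ the *mark* of $x_i$. Note that $|w_i|\le C$, and that a point with $u_i\ne0$ uses exactly one kernel. We also set
$$N_S(R)=\#\{i:|u_i|\le R\},\qquad M_S=\sup_{R\ge1}R^{-3/2}N_S(R).$$

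### 3.1. Stability

Problem (1) is not strongly convex, and its stability depends on the number of near ties. Call two samples of size $n$ *$m$-close* if $y_i'=y_i$ and $|x_i'-x_i|\le m/n$ for all $i$ in a set $\mathcal I$ that misses at most $m$ indices.

**Proposition 2.** *If $S$ and $S'$ are $m$-close, there is a number $L\ge1$ such that*
$$n\|g'-g\|_{C^1}\le L,\qquad n\|g'(x_i')-g(x_i)\|_\infty\le L\quad(i\in\mathcal I),$$
$$n\|f'-f\|_{C^1}\le C(L+N_S(2L)),\qquad L^2\le C(1+N_S(2L)),$$
*where $C$ depends on $m$. In particular, $L\le C\sqrt n$ and $L\le C(1+M_S)^2$.*

*Proof.* Let $\Sigma=\sum_{\mathcal I}\|\Delta a_i\|_1$ and $\Lambda^2=n\sum_{\mathcal I}(\Delta v_j)^2$, so that $\sum_{\mathcal I}|\Delta v_j|\le\Lambda$. By Proposition 1, for $i,j\in\mathcal I$,
$$g'(x_i')-g(x_i)=\frac1n\sum_{j\in\mathcal I}\Delta v_j\,\mathbf k(x_i,x_j)+O(1/n),$$
$$f'(x_j')-f(x_j)=\frac1n\sum_{i\in\mathcal I}\langle\Delta a_i,\mathbf k(x_i,x_j)\rangle+O(1/n).$$
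Multiply the first line by $\Delta a_i$ and the second by $\Delta v_j$, then sum and subtract. The double sums cancel, and (3) gives $\Lambda^2\le C(\Sigma+\Lambda)$.

By (2), the first two claims hold with $L=C_1(1+\Lambda)$ for a large constant $C_1$, and $n\|f'-f\|_{C^1}\le C(1+\Sigma)$. If $|u_i|>2L$, point $i$ has the same unique best signed kernel in both samples, so $\|\Delta a_i\|_1\le L/(\gamma n)$. Hence $\Sigma\le C(L+N_S(2L))$. This gives $L^2\le C(L+N_S(2L))$, and the remaining claims follow. □

Conversely, stability controls the number of near ties. Let $\tilde Z_1,\tilde Z_2,\dots$ be further independent draws from $D$. For a tuple $\mathbf i=(i_1,\dots,i_k)$ of distinct indices, let $S^{\mathbf i}$ be $S$ with these points replaced by $\tilde Z_1,\dots,\tilde Z_k$. Let $g^{\mathbf i}$ be the corresponding solution, and put
$$r_l=n\,h(g^{\mathbf i}(x_{i_l})).$$
The tuple is *$R$-good* if all $|r_l|\le R$ and $g^{\mathbf i}$ lies in the neighborhood $\mathcal U$ of $g^*$ given by Lemma 1 (see the appendix).

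**Proposition 3.** *The variables $M_S$ and $\Xi(S)$ are tight, and every limit in law of $\Xi(S)$ is carried by $\Gamma_0\times\mathbb R$. Moreover, for all $k$ and $R_0$,*
$$\lim_{R\to\infty}\limsup_n\ \mathbb P\big(\text{some $k$-tuple with all }|u_{i_l}|\le R_0\text{ is not $R$-good}\big)=0. \tag{4}$$

*Proof.* By Proposition 1 and the bound $L\le C\sqrt n$, for each $k$ all the $g^{\mathbf i}$ lie in $\mathcal U$ with probability tending to one.

Let $\tilde N(R)$ count the $R$-good single indices. Since $g^i$ is independent of $x_i$, Lemma 1(i) gives $\mathbb E\tilde N(R)\le CR$. Therefore $\tilde M=\sup_{R\ge1}R^{-3/2}\tilde N(R)$ satisfies
$$\mathbb E\tilde M\le\sum_{j\ge0}2^{-3j/2}\,\mathbb E\tilde N(2^{j+1})\le C.$$

Let $L$ be the largest of the numbers that Proposition 2 attaches to the pairs $(S,S^i)$. When all the $g^i$ lie in $\mathcal U$, we have $N_S(R)\le\tilde N(R+2L)$, and so
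$$L^2\le C\big(1+\tilde M(4L)^{3/2}\big),\qquad M_S\le\tilde M(1+2L)^{3/2}.$$
Thus $L$, $M_S$ and $\Xi(S)$ are tight. The bound $|r_l|\le|u_{i_l}|+C(1+M_S)^2$ now gives (4).

Limits of $\Xi(S)$ are carried by $\Gamma\times\mathbb R$ because $g\to g^*$. Let $U$ be a closed neighborhood of the compact set $\Gamma\setminus\Gamma_0$. By Lemma 1, the expected number of $R$-good points in $U$ has upper limit at most $2R\nu_0(U)$. This tends to zero as $U$ shrinks, and (4) completes the proof. □

A deterministic sequence of samples is *tame with limit $\xi$* if its empirical measures tend to $D$, $M_S$ is bounded, and $\Xi(S)\to\xi\subset\Gamma_0\times\mathbb R$.

From now on, we fix a subsequence along which $(\Xi(S),M_S)$ converges in law, and we call $\Xi$ the limit of $\Xi(S)$. Applying Skorokhod's representation theorem to these variables together with the empirical measure, we may assume that the samples are almost surely tame with limit $\Xi$.

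### 3.2. Responses to Small Perturbations

For $(x,s)\in\Gamma_0\times\mathbb R$, let $w$ be the projection of $s$ on $[0,c(x)]$, and let $u=s-w$. Both are nondecreasing in $s$.

This agrees with the previous notation. Suppose that $g\to g^*$ and $(x_i,s_i)\to(x,s)$. For large $n$, (2) says that
$$a_i=c_i\,e^-(x)+w_i\big(e^+(x)-e^-(x)\big), \tag{5}$$
where $c_i=\|g(x_i)\|_\infty/\gamma\to c(x)$ and $w_i$ is the projection of $s_i$ on $[0,c_i]$. Hence $(u_i,w_i)\to(u,w)$, and $x_i$ is mixed exactly when $0<s_i<c_i$.

**Definition 2.** Let $\xi=\{(x_j,s_j)\}\subset\Gamma_0\times\mathbb R$ have $O(R^{3/2})$ points with $|s_j|\le R$, and let $\beta$ be bounded and continuous on $\Gamma_0$. A *response* of $\xi$ to $\beta$ is a configuration $\{(x_j,s_j')\}$ such that $w_j'=w_j$ for all but finitely many $j$, and
$$u_j'=u_j+\beta(x_j)-\langle\varphi(x_j),V\rangle,\qquad V=\sum_j(w_j'-w_j)\varphi(x_j). \tag{6}$$

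We call $\xi$ *free* if the vectors $\varphi(x_j)$ with $u_j=0$ are linearly independent. We write $\pi(x,\xi)$ for the squared distance from $\varphi(x)$ to the span of these vectors.

**Proposition 4.** *(i) A response $\xi^\beta$ exists. All responses have the same $V$ and the same $u_j'$. If one of them is free, it is the only one.*

*(ii) Fix $x\in\Gamma_0$ and put $\beta_w=\beta-wQ(x,\cdot)$ for $w\in\mathbb R$. Let $V(w)$ be the vector of the response to $\beta_w$, and let*
$$W(w)=w\varphi(x)+V(w),\qquad q(w)=\langle\varphi(x),W(w)\rangle .$$
*Then $q$ is Lipschitz, and $dq/dw=\pi(x,\xi^{\beta_w})$ for almost every $w$.*

*Proof.* Freeze $w_j'=w_j$ when $|u_j|>R$. Over the other variables $w_j'\in[0,c(x_j)]$, minimize
$$\tfrac12\|V\|^2-\sum_j(u_j+\beta(x_j))(w_j'-w_j).$$
Define $u_j'$ by (6). For the unfrozen indices, optimality says that $w_j'=c(x_j)$ if $u_j'>0$ and $w_j'=0$ if $u_j'<0$, so $(u_j',w_j')$ comes from a mark. The minimum is nonpositive and $u_j(w_j'-w_j)\le0$, so $\|V\|^2=O(R^{3/2})$. For large $R$ we therefore have $|u_j'-u_j|<R$ for all $j$, and the frozen indices keep their signs. This proves existence.

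For two responses to functions of the form $\beta_w$, we have $\Delta u_j'=-\langle\varphi(x_j),\Delta W\rangle$ and $\Delta u_j'\,\Delta w_j'\ge0$. Summing over $j$ gives $\langle\Delta V,\Delta W\rangle\le0$, that is,
$$\|\Delta W\|^2\le\Delta w\,\langle\varphi(x),\Delta W\rangle .$$
So $V$ and the $u_j'$ are unique, and $W$ is Lipschitz. When $u_j'\neq0$, its sign determines $w_j'$. In a free response, $V$ determines the remaining $w_j'$.

For (ii), let $F_w$ be the span of the $\varphi(x_j)$ with $u_j'(w)=0$. Near $w$ all the other $w_j'$ are constant, so $dV/dw\in F_w$ wherever this derivative exists. A Lipschitz function has zero derivative almost everywhere on its zero set. Applied to each $u_j'$, this gives $dW/dw\perp F_w$ for almost every $w$. Hence $dW/dw$ is the projection of $\varphi(x)$ on $F_w^\perp$. □

Responses describe how the solution of (1) reacts to two operations on the sample.

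**Proposition 5.** *Let $S$ be a tame sequence with limit $\xi$.*

*(a) Let $S'$ be obtained by moving $o(n)$ inputs, each by at most $C/n$. Assume that $n(x_i'-x_i)\to b(x)$ whenever $(x_i,s_i)\to(x,s)$, where $b$ is bounded and continuous on $\Gamma_0$. Then every limit point of $\Xi(S')$ is a response of $\xi$ to $\langle b,\nabla h^*\rangle$.*

*(b) Let $S'$ be obtained by exchanging $k$ points. Assume that the removed points tend to limits $\tilde z_l$ with inputs outside $\Gamma$, that the new points tend to $z_l=(\bar x_l,\bar y_l)$ with $\bar x_l\in\Gamma_0$, and that the values of $n\,h\circ g$ at the new inputs tend to $r_l$. Then there is a bounded continuous $\beta$, depending only on the $\tilde z_l$ and $z_l$, with the following property.*

*Every subsequence has a further subsequence along which the marks of the new points tend to limits $\bar s_l=\bar u_l+\bar w_l$, and the rest of $\Xi(S')$ tends to a response of $\xi$ to $\beta-\sum_l\bar w_lQ(\bar x_l,\cdot)$. With $V$ the vector of this response,*
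$$\bar u_l=r_l+\beta(\bar x_l)-\Big\langle\varphi(\bar x_l),\ V+\sum_{l'}\bar w_{l'}\varphi(\bar x_{l'})\Big\rangle . \tag{7}$$

*Proof.* We treat both cases together, with $b=0$ in (b). By Proposition 2, $L$ is bounded, and $F_n=n(f'-f)$ and $G_n=n(g'-g)$ are bounded in $C^1$. For retained points, $|u_i|$ changes by at most $2L$. New points have bounded marks, and removed points have diverging marks. We may thus assume that $F_n\to F$ and $G_n\to G$ uniformly, and that all bounded marks converge. Since $h$ is linear near $g^*(x_j)$,
$$u_j'=u_j+\langle e^+(x_j)-e^-(x_j),G(x_j)\rangle+\langle b(x_j),\nabla h^*(x_j)\rangle . \tag{8}$$
We count the new points among the $x_j$, with the conventions $u_j=r_l$ and $w_j=0$. Then (8) holds for them as well.

We first compute $G$. Moving the arguments of the kernels contributes $o(n)\cdot O(1/n)$ to $G_n$ and to $F_n$. For retained points, $n\Delta v_i$ is bounded. It equals $-F_n(x_i)\mathbb I(y_if^*(x_i)<1)$ unless the point was moved or $y_if^*(x_i)$ is within $o(1)$ of 1. By Assumption A.3 there are $o(n)$ exceptions, and the indicator is continuous $D$-almost everywhere. Hence
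$$G(x)=-\int F(x')\,\mathbf k(x,x')\,d\mu(x')+G_0(x), \tag{9}$$
where $G_0$ is the limiting contribution of the exchanged points.

We next compute $F$. For retained points with $|u_i|>2L$, the vector $n\Delta a_i$ is bounded. It equals $\gamma^{-1}\langle e(x_i),G_n(x_i)\rangle e(x_i)$ unless the point was moved or $h^*(x_i)=o(1)$. Again there are $o(n)$ exceptions, and $e(\cdot)$ is continuous off $\Gamma$. The other retained points and the new points are bounded in number, and (5) describes them. Hence
$$F=\frac1\gamma\int\langle e(x),G(x)\rangle\,\kappa_x\,\rho(x)\,dx+\sum_j(w_j'-w_j)\psi_{x_j}+F_0. \tag{10}$$
Here $F_0$ collects the removed points and the terms $c\,e^-$ of the new points.

The functions $F_0$ and $G_0$ vanish in case (a), and depend only on the $\tilde z_l,z_l$ in case (b). Substituting (9) into (10) gives, in $L^2(\mu)$,
$$(I+B)F=\sum_j(w_j'-w_j)\psi_{x_j}+F_1,$$
where $F_1$ has the same property. Using (9) once more, for $x\in\Gamma_0$,
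$$\langle e^+(x)-e^-(x),G(x)\rangle=\beta(x)-\sum_j(w_j'-w_j)Q(x,x_j),$$
with $\beta(x)=\langle e^+(x)-e^-(x),G_0(x)\rangle-\langle\psi_x,(I+B)^{-1}F_1\rangle$. Inserting this into (8) proves both claims. □

### 3.3. Identifying the Limit

We use Proposition 5(b) through exchangeability. If $\Phi(\mathbf i,S)$ is bounded and invariant under relabeling, then
$$\mathbb E\sum_{\mathbf i\ R\text{-good}}\Phi(\mathbf i,S)=\mathbb E\int\Phi\,dm_n. \tag{11}$$
On the right, the expectation is over the unordered *base sample* $S^{(1,\dots,k)}$. The measure $m_n$ is $n(n-1)\cdots(n-k+1)$ times the conditional law of $(\tilde Z_l,x_l,y_l,r_l)_{l\le k}$, restricted to the event that $(1,\dots,k)$ is $R$-good.

The base sample has the law of $S$, so we may take it to be tame with limit $\Xi$. Given this sample, the $\tilde Z_l$ are drawn from it without replacement, and the $(x_l,y_l)$ are independent with law $D$. By Lemma 1, $m_n$ has mass at most $(CR)^k$ and tends weakly to $m_R^{\otimes k}$, where
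$$m_R=D(d\tilde z)\,\nu_0(dx)\,D(dy\mid x)\,\mathbb I(|r|\le R)\,dr .$$
The sample $S$ arises from the base sample by the exchange of Proposition 5(b). Lemma 2 (see the appendix) therefore lets us pass to the limit in (11).

**Proposition 6.** *Almost surely, $\Xi$ is free.*

*Proof.* Fix $k$ and $\varepsilon>0$. Let $\Phi$ indicate that the points of $\mathbf i$ lie in $O$, that all $|u_{i_l}|<\varepsilon$, and that $\det[Q(x_{i_l},x_{i_{l'}})]<\varepsilon$. If $\Xi$ has $k$ points with $u=0$ and dependent vectors $\varphi$, then eventually $\Phi=1$ for some tuple.

By (4), (7) and (11), this event has probability at most $\delta_R+m_R^{\otimes k}(A_\varepsilon)$, where $\delta_R\to0$ as $R\to\infty$, uniformly in $\varepsilon\le1$. The set $A_\varepsilon$ is defined by two conditions: the Gram determinant is at most $\varepsilon$, and the vector $(r_l+\beta(x_l))_l$ is within $\varepsilon$, in the maximum norm, of the range of $W\mapsto(\langle\varphi(x_l),W\rangle)_l$.

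On $\bigcap_\varepsilon A_\varepsilon$ this range is a proper subspace of $\mathbb R^k$. Since $\beta$ does not depend on $r$, the intersection is null. Let $\varepsilon\to0$, then $R\to\infty$. □

The next proposition is the key step. A displacement of order $1/n$ changes which points are mixed, yet it is statistically undetectable.

**Proposition 7.** *For each bounded continuous $\beta$, the response $\Xi^\beta$ is almost surely unique and has the law of $\Xi$.*

*Proof.* Extend $b=\beta\nabla h^*/|\nabla h^*|^2$ from $\Gamma_0$ to a bounded continuous field on $O$. Approximate it locally uniformly by uniformly bounded fields $b_p\in C_c^\infty(O)$. Choose $\varepsilon_n\to0$ so slowly that $n\varepsilon_n\to\infty$ and $\|g-g^*\|_\infty/\varepsilon_n\to0$ in probability. Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Form $S'$ by keeping the labels and applying to the inputs the map
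$$x\mapsto x+n^{-1}\chi(h^*(x)/\varepsilon_n)\,b_p(x).$$

Fix $p$. For large $n$ this map is a diffeomorphism with derivative $I+O(1/(n\varepsilon_n))$. It is the identity outside a strip of probability $O(\varepsilon_n)$. On the strip, it multiplies the input density by $1+O(1/(n\varepsilon_n))$. The chi-square divergence is thus $O(1/(n^2\varepsilon_n))$ for one input, and $o(1)$ for $n$ inputs. Since $\eta$ is Lipschitz, keeping the labels costs $O(n\cdot\varepsilon_n\cdot n^{-1})$ in total variation.

So the total variation distance between the laws of $S'$ and $S$ tends to zero. This remains true if $p=p(n)\to\infty$ slowly enough.

Pass to a further subsequence and a Skorokhod representation in which, in addition, $\|g-g^*\|_\infty/\varepsilon_n\to0$ and $\Xi(S')\to\Xi'$. Then $\Xi'$ has the law of $\Xi$. Only $o(n)$ inputs move, and those with bounded marks eventually satisfy $|h^*|\le\varepsilon_n$. By Proposition 5(a), $\Xi'$ is a response of $\Xi$ to $\beta$. It is free by Proposition 6, and hence unique by Proposition 4. □

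**Proposition 8.** *Let $\Pi(x,s,\xi)=\pi(x,\xi)$ if $0\le s\le c(x)$, and $\Pi(x,s,\xi)=1$ otherwise. For all measurable $\Phi\ge0$,*
$$\mathbb E\sum_{(x,s)\in\Xi}\Phi\big(x,s,\Xi\setminus\{(x,s)\}\big)=\iint\mathbb E\big[\Phi(x,s,\Xi)\,\Pi(x,s,\Xi)\big]\,ds\,\nu_0(dx). \tag{12}$$

*Proof.* It suffices to treat bounded continuous $\Phi\ge0$ that vanish unless $|s|\le R_0$ and $\xi$ has at most $k_0$ marks in $[-R_0,R_0]$, for arbitrary $R_0$ and $k_0$. The sum on the left is then a bounded continuous function of the configuration. By (4), the left side of (12) is the limit of (11) with $k=1$, as $n\to\infty$ and then $R\to\infty$.

Fix $(\tilde z,x,y)$, and hence $\beta$. In the notation of Proposition 4(ii), equation (7) for the mark $s$ of the new point reads
$$r=\Theta(s):=u(s)+q(w(s))-\beta(x),$$
and the other points form a response of $\Xi$ to $\beta_{w(s)}$. The function $\Theta$ is Lipschitz, nondecreasing and onto. Its derivative is $\Pi(x,s,\Xi^{\beta_{w(s)}})$ almost everywhere.

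By Proposition 7 and Fubini's theorem, almost surely the response to $\beta_{w(s)}$ is unique for almost every $s$. Lipschitz maps preserve null sets, and all but countably many $r$ have a single preimage $s(r)$. So, for almost every $r$, the limit in Proposition 5(b) is unique.

By Lemma 2 and monotone convergence in $R$, the left side of (12) is the integral over $(\tilde z,x,y)$ of
$$\mathbb E\int\Phi\big(x,s(r),\Xi^{\beta_{w(s(r))}}\big)\,dr=\int\mathbb E\big[(\Phi\,\Pi)(x,s,\Xi^{\beta_{w(s)}})\big]\,ds .$$
For fixed $s$, the function $\beta_{w(s)}$ is deterministic. Proposition 7 therefore replaces $\Xi^{\beta_{w(s)}}$ by $\Xi$, which gives (12). □

We can now identify the mixed points.

**Theorem 1.** *Under Assumption A, the following hold as $n\to\infty$.*

1. *With probability tending to one, every training point uses either one or two kernels.*
2. *The set of mixed points converges in law to the determinantal process $T$ associated with $(Q,\nu)$.*
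3. *Jointly with this, the shares $w_i/\|a_i\|_1$ that the mixed points give to their first kernel converge to independent uniform variables on $[0,1]$.*

*In particular, with independent summands,*
$$\#\{(i,t):\alpha_{it}\neq0\}-n\ \xrightarrow{\ \text{law}\ }\ \sum_j\operatorname{Bernoulli}\Big(\frac{\ell_j}{1+\ell_j}\Big).$$

*Proof.* Let $\Xi_0$ be the part of $\Xi$ with $0\le s\le c(x)$, which is almost surely finite. For measurable $\Psi\ge0$ and $k\ge1$, (12) gives
$$k\,\mathbb E[\Psi(\Xi_0);|\Xi_0|=k]=\int\!\!\int_0^{c(x)}\mathbb E\big[\Psi(\Xi_0\cup\{(x,s)\})\,\pi(x,\Xi_0);\,|\Xi_0|=k-1\big]\,ds\,\nu_0(dx).$$
A product of successive squared distances to spans is a Gram determinant. By induction,
$$\mathbb E[\Psi(\Xi_0);|\Xi_0|=k]=\frac{\mathbb P(\Xi_0=\emptyset)}{k!}\int\Psi\,\det[Q(x_i,x_j)]\prod_{i\le k}\mathbb I(0\le s_i\le c(x_i))\,ds_i\,\nu_0(dx_i).$$
Summing over $k$ with $\Psi=1$ gives $\mathbb P(\Xi_0=\emptyset)=1/Z$. So the positions in $\Xi_0$ have the law of $T$, and the ratios $s_i/c(x_i)$ are independent and uniform. In particular, no mark equals $0$ or $c(x)$.

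A training point that does not use exactly one kernel has $u_i=0$. By tameness and (5), for large $n$ these points use two kernels each and correspond one to one with the points of $\Xi_0$. The limit law does not depend on the subsequence, so the whole sequence converges. □

If each row $\boldsymbol\alpha_{i\bullet}$ is allowed at most one nonzero entry, (1) becomes a combinatorial problem: assign a kernel to each point and apply a ridge penalty. Call its value $\mathrm{OPT}_1$, and call $\mathrm{OPT}$ the value of (1). Both are of order $n$.

**Corollary 1.** *Under Assumption A, $\mathrm{OPT}_1-\mathrm{OPT}=O_{\mathbb P}(1/n)$, and*
$$\mathbb P(\mathrm{OPT}_1=\mathrm{OPT})\to\prod_j(1+\ell_j)^{-1}>0 .$$

*Proof.* Suppose that there are $k$ mixed points, and move the whole weight of each onto one of its best signed kernels. The penalty is unchanged, and $\|\Delta f\|_\infty\le Ck/n$. The first-order change of the loss is $-2\sum_i\langle\Delta a_i,g(x_i)\rangle=0$. The remainder is at most $\sum_j\Delta f(x_j)^2\le Ck^2/n$. For the second claim, apply Theorem 1 to a rule that selects a solution with the fewest mixed points. □

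It remains to see that Assumption A is the typical case. The next proposition covers Gaussian kernels of distinct widths, as well as indefinite kernels such as differences of Gaussians.

**Proposition 9.** *Let $\mathcal X$ be a closed ball, and let $k_t(x,x')=\phi_t(x-x')$, where the $\phi_t$ are real analytic, integrable and linearly independent. Fix $\rho$ and $\gamma$. Among the Lipschitz functions $\eta$ with $\|\eta\|_\infty<1$, Assumption A holds on a set that is open and dense for the uniform norm.*

*Proof.* For a nonzero Lipschitz function $\bar v$ on $\mathcal X$, let $g_{\bar v}=\int\bar v(x)\mathbf k(\cdot,x)\rho(x)\,dx$. For $e\neq e'$, the function $\langle e-e',g_{\bar v}\rangle$ is analytic. Its Fourier transform is the product of a nonzero continuous function and a nonzero entire function. It is therefore not identically zero, and its zero set is null.

So $g_{\bar v}$ determines $a$ almost everywhere in (2), and hence a function $f_{\bar v}$. By dominated convergence, $f_{\bar v}$ depends continuously on $\bar v$. It is analytic and integrable, so the set $\{f_{\bar v}=\pm1\}$ is null. The equation
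$$\bar v=\tfrac{1+\eta}2\,|1-f_{\bar v}|_+-\tfrac{1-\eta}2\,|1+f_{\bar v}|_+$$
is affine in $\eta$ with slope at least 1. It defines a Lipschitz function $\eta_{\bar v}$, continuous in $\bar v$. When $\|\eta_{\bar v}\|_\infty<1$, the pair $(f_{\bar v},g_{\bar v})$ is the population solution for $\eta_{\bar v}$. Every admissible $\eta\neq0$ arises in this way, from $\bar v=\mathbb E[v^*\mid X=\cdot]$. In particular, A.3 holds for all of them.

For each $x$, the functions $k_t(x,\cdot)$ are linearly independent on $\mathcal X$. By compactness, there is a finite-dimensional space of Lipschitz functions on which $\bar v\mapsto g_{\bar v}(x)$ is onto $\mathbb R^\tau$ for every $x\in\mathcal X$. We apply the parametric transversality theorem (Guillemin & Pollack, 1974, §2.3). For almost every perturbation of $\bar v$ in this space, $g_{\bar v}$ and its restriction to $\partial\mathcal X$ are transverse to all the subspaces on which two, or three, scores coincide.

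These subspaces have codimension one and two, so A.1 and A.2 follow. This proves density. Transversality on a compact set is open in $C^1$, and $g^*$ depends continuously on $\eta$ by Proposition 1. This proves openness. □

## 4. A Fistful of Points: an Illustration

The limit can be computed by hand when the constant kernel $k_1=1$ competes with the linear kernel $k_2(x,x')=xx'$. Let $X$ be uniform on $[-1,1]$. Fix $\theta\in(0,1)$ and a small $\varepsilon>0$, and put
$$f^*(x)=\frac\varepsilon\gamma\Big(\theta^2+\frac{1-\theta^3}3\,x\Big),\qquad\eta(x)=f^*(x)+\varepsilon(\theta+3x).$$
Substitution in (2) gives $g^*(x)=\varepsilon(\theta,x)$. The constant kernel wins on $|x|<\theta$ and the linear kernel wins on $|x|>\theta$. Assumption A holds, and $\mu$ is uniform.

The operator $B$ has eigenvalue $\theta/\gamma$ on constants and $(1-\theta^3)/(9\gamma)$ on linear functions. At both interface points $\pm\theta$, the function $\psi$ is $x'\mapsto1-\theta x'$ up to sign, and $\nu$ has mass $\theta/(2\gamma)$. So $Q$ has rank one, with eigenvalue
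$$\ell=\frac{\theta}{\gamma+\theta}+\frac{3\theta^3}{9\gamma+1-\theta^3}.$$

For $\theta=1/2$ and $\gamma=1/8$, we get $\ell=79/80$. With limiting probability $80/159$, all $n$ points choose exactly one kernel. Otherwise a single point is mixed, and it is equally likely to lie near $1/2$ or near $-1/2$. In the limit the two locations are never occupied together, which is the extreme form of determinantal repulsion.

## 5. Discussion

The Elitist-Lasso is also known as the exclusive Lasso (Zhou et al., 2010). Campbell and Allen (2017) study its selection within groups and point out that it can retain several variables in one group. The general bound on the number of such groups comes from the Shapley–Folkman lemma (see Aubin & Ekeland, 1976). It provides a solution with no more mixed points than the rank of the kernel matrix. Theorem 1 replaces this rank, which may equal $n$, by a limit law with finite mean $\sum_j\ell_j/(1+\ell_j)$, an effective dimension of the interface.

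Likewise, rounding every point independently at random bounds $\mathrm{OPT}_1-\mathrm{OPT}$ only by $O(1)$, and Corollary 1 gains a factor $n$. Problem (1) thus learns a partition of the input space among the kernels by convex optimization. Gönen and Alpaydın (2008) pursue a related goal with a nonconvex gating model.

The closest precedent we know for the form of the limit is linear quantile regression. There, the fit interpolates as many observations as it has parameters, and Knight (2008) obtains the limiting law of their covariates, which is weighted by a squared determinant. In the present problem the dimension may be infinite, the number of exceptional points is random, and each observation is both a loss term and a dictionary element.

Several ingredients of the proof are borrowed. Replacing one observation is the usual device of stability analysis (Bousquet & Elisseeff, 2002). The distance $\pi$ is analogous to the span of a support vector (Vapnik & Chapelle, 2000). Identity (12) is a Georgii–Nguyen–Zessin equation (Nguyen & Zessin, 1979), and the form of such equations for determinantal processes is known (Georgii & Yoo, 2005). The new step is to derive this equation from the learning problem, through the invariance in Proposition 7.

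## 6. Conclusion and Further Work

Under Assumption A, the Elitist-Lasso assigns one kernel to every training point, apart from a random set of bounded size. In the limit this set is determinantal, and its kernel is read off the population solution.

The theorem concerns fixed $\gamma$ and gives no rate of convergence. The regime $\gamma\to0$ remains open, and so does the case where two kernels tie on a region of positive volume. It would also be natural to try the same argument on other nondifferentiable kernel methods.

## Appendix

**Lemma 1.** *Suppose that A.1 and A.2 hold.*

*(i) There is a $C^1$ neighborhood $\mathcal U$ of $g^*$ such that $\mathbb P(|h(g(X))|\le\varepsilon)\le C\varepsilon$ for all $g\in\mathcal U$ and $\varepsilon>0$.*

*(ii) Let $g_n\to g^*$ in $C^1$ and $r=n\,h(g_n(X))$. Then $n$ times the law of $(X,Y,r)$, restricted to $|r|\le R$, converges weakly to $\nu_0(dx)\,D(dy\mid x)\,\mathbb I(|r|\le R)\,dr$.*

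*Proof.* Let $x_0\in\Gamma$, and let $E_0$ be the set of its best signed kernels. On a small cube around $x_0$, two properties hold for all $g$ near $g^*$. The two best signed kernels belong to $E_0$. For $e\neq e'$ in $E_0$, some fixed partial derivative of $\langle e-e',g\rangle$ is bounded away from zero. Finitely many such cubes cover $\Gamma$, and $|h\circ g|$ is bounded below on the rest of $\mathcal X$. Fubini's theorem gives (i).

In such a cube, use $\langle e-e',g_n\rangle$ as a coordinate. For continuous $\Phi$ with compact support, this gives
$$n\int\Phi\big(x,n\langle e-e',g_n(x)\rangle\big)\,dx\to\int\!\!\int_{\langle e-e',g^*\rangle=0}\frac{\Phi(x,r)}{|\nabla\langle e-e',g^*\rangle|}\,d\mathcal H\,dr .$$
This proves (ii) locally in $O$. Summed over cubes and pairs, it also bounds the upper limit of the mass near $\Gamma\setminus\Gamma_0$ by $CR$ times the area of these hypersurfaces in a neighborhood of that set. By A.2, this area tends to zero as the neighborhood shrinks. □

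The second lemma is a standard consequence of Skorokhod's representation theorem and Fatou's lemma (see Billingsley, 1999).

**Lemma 2.** *Let finite measures $m_n$ converge weakly to $m$ on a Polish space, and let $\Phi_n,\Phi$ be measurable and uniformly bounded. Suppose that, for $m$-almost every $z$, we have $\limsup\Phi_n(z_n)\le\Phi(z)$ whenever $z_n\to z$ with $z_n$ in a given set of full $m_n$-measure. Then $\limsup\int\Phi_n\,dm_n\le\int\Phi\,dm$. The same holds with limits and equalities throughout.*
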